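\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\GX}{\textrm{Reg-GXPath}}
\newcommand{\GXn}{\ensuremath{\textrm{Reg-GXPath}^{pos}_{node}}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\dn}[1]{{\downarrow_{#1}}}
\newcommand{\up}[1]{{\downarrow_{#1}^{-}}}

\begin{document}
\title{Data-graph repairs: an approximability dichotomy for all positive node constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An approximability dichotomy for data-graph repairs}
\institute{}
\maketitle

\begin{abstract}
An inconsistent graph database can often be repaired by inserting nodes and edges, and when insertions have weights one prefers a repair that adds as little weight as possible. For data-graphs constrained by positive \GX{} node expressions, this problem is known to be NP-hard for one particular set of constraints. In this work we prove a dichotomy for every fixed finite set of such constraints, with no restriction on nesting, Kleene star, path intersection or data comparisons. Provided that edge labels have positive weights, either a greedy algorithm approximates the minimum added weight within a constant factor in polynomial time, or the problem is, up to a constant factor, at least as hard to approximate as \SC. The side does not depend on the weights: it is determined by the existence of a finite data-graph on which the algorithm gets stuck. When all weights are positive, the same dichotomy holds for symmetric-difference repairs. Under standard complexity assumptions, it fails if positive path expressions are also allowed as constraints.
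\end{abstract}

\section{Introduction}

Data-graphs store information both in labelled edges and in data values attached to nodes. The language \GX{}~\cite{LMV} can refer to both: it combines regular navigation with nested tests and with comparisons of the values found at the ends of two paths. Its expressions can therefore serve as integrity constraints.

A database that violates its constraints may be replaced by a \emph{repair}, that is, a consistent database that differs minimally from it~\cite{ABC}. Repairs of graph databases were studied by Barcel\'o and Fontaine~\cite{BF}, and repairs of data-graphs by Abriola et al.~\cite{Set}. For constraints in \GXn, the negation-free node expressions, some \emph{superset} repair can be computed in polynomial time whenever one exists~\cite{Set}. Such a repair may invent far more data than necessary. Abriola, Cifuentes, Pardal and Pin~\cite{Pref} proposed to prefer the repairs of minimum weight. They exhibited one set of \GXn{} constraints for which finding them is NP-hard, and asked for tractable versions of the problem. The later study of preferred subset repairs in~\cite{Sub} leaves a systematic treatment of the superset case open.

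For relational databases, questions of this kind have been answered by classifying every set of constraints in a language. This was done for optimal subset repairs under functional dependencies~\cite{LKR}, and recently for update repairs under unary ones~\cite{KL}. Regarding insertions, Comer and Tannen~\cite{CT} show that a single missing answer to a fixed semi-positive Datalog query can be repaired optimally in polynomial time. In our setting every node must become an answer, and the difficulty is that one insertion may serve many nodes.

In this work we show that there are only two possibilities. Fix a finite set of \GXn{} constraints, and weights that are positive on edge labels. Then either the minimum added weight can be approximated within a constant factor, or \SC{} reduces to the problem with a constant loss in the ratio (Theorem~\ref{thm:main}). In the second case, a ratio $o(\log n)$ is NP-hard to achieve, and no ratio depending computably on the optimum is achievable in fixed-parameter time unless $\mathrm{FPT}=\mathrm{W}[1]$. A single greedy algorithm covers the whole first case. If it gets stuck on even one data-graph, then, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant ratio.

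The hardness proof borrows an idea from the dichotomy of Amarilli and Ceylan for probabilistic graphs~\cite{AC}: iterate a gadget along a path, and distinguish whether the query survives all iterations. Two obstacles are specific to repairs. The nodes of a gadget are themselves subject to the constraints, so they must be repaired even when the gadget is unused. Moreover, data inequalities are not preserved by homomorphisms. We overcome the first by iterating in many directions inside a product, and the second by doubling every vertex of the path.

The rest of the paper proceeds as follows. Section~\ref{sec:def} fixes the data model and the optimization problem. Section~\ref{sec:main} states and proves the dichotomy, extends it to symmetric-difference repairs, and shows that under standard assumptions it does not extend to path constraints. Section~\ref{sec:concl} lists what remains open.

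\section{Definitions}\label{sec:def}

Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ a set of data values, which is either finite or a copy of $\mathbb N$. A \emph{data-graph} $G$ consists of a finite set of nodes, a set of edges $(u,a,u')$ with $a\in\Sigma_e$, and a function $D$ from nodes to $\Sigma_n$. An \emph{edge over} $G$ is any such triple on the nodes of $G$, present or not, and $G+E$ is the result of adding a set $E$ of them. The \emph{positive} node and path expressions are given by
\begin{align*}
\varphi,\psi &:= c^{=}\mid c^{\neq}\mid \varphi\vee\psi\mid\varphi\wedge\psi\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle\\
\alpha,\beta &:= \epsilon\mid\dn a\mid\up a\mid[\varphi]\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^{*}
\end{align*}
where $c\in\Sigma_n$ and $a\in\Sigma_e$. The wildcard and the bounded repetition $\alpha^{n,m}$ of~\cite{Pref} are abbreviations. The language \GXn{} consists of all these node expressions.

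Path expressions denote binary relations: $\epsilon$ is the identity, $\dn a$ is the set of $a$-edges, $\up a$ is its converse, and $[\varphi]$ is the identity on the nodes that satisfy $\varphi$. The other operators are composition, union, intersection and reflexive transitive closure. A node $x$ satisfies $c^=$ if $D(x)=c$, and $c^{\neq}$ otherwise. It satisfies $\langle\alpha\rangle$ if $\alpha(x,y)$ holds for some $y$. It satisfies $\langle\alpha=\beta\rangle$ (resp.\ $\langle\alpha\neq\beta\rangle$) if $\alpha(x,y)$ and $\beta(x,z)$ hold for some $y,z$ with $D(y)=D(z)$ (resp.\ $D(y)\neq D(z)$).

\paragraph{Consistency}
A data-graph is \emph{consistent} with a finite set $R$ of expressions if each node expression of $R$ holds at all nodes and each path expression of $R$ holds at all pairs of nodes. A node at which a node expression of $R$ fails is a \emph{violator}.

\paragraph{Repairs}
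We write $G\subseteq G'$ if $G'$ is obtained from $G$ by adding nodes and edges. Positive expressions are \emph{monotone}: what holds in $G$ also holds in $G'$. A \emph{superset repair} of $G$ is an inclusion-minimal consistent $G'\supseteq G$.

For positive constraints, a consistent superset can be pruned to a repair in polynomial time, by the deletion procedure of~\cite{Set}. For node constraints it works as follows: delete one new node or edge, delete violators until none is left, and keep the result if all nodes of $G$ survive. By monotonicity, some choice succeeds whenever a smaller consistent superset exists. It thus suffices to construct consistent supersets.

\paragraph{Preferences}
A \emph{weight function} is a map $w\colon\Sigma_e\sqcup\Sigma_n\to\mathbb N$. An edge weighs as much as its label, and a node as much as its value.

\begin{definition}[Cost]
The \emph{cost} of $G'\supseteq G$ is the total weight of its new nodes and edges. We write $\opt(G)$ for the least cost of a consistent superset of $G$.
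\end{definition}

The $w$-preferred superset repairs of~\cite{Pref} are the repairs of cost $\opt(G)$. All approximation ratios refer to this cost.

\begin{definition}[Hardness]\label{def:hard}
The pair $(R,w)$ is \emph{\SC-hard} if there are a constant $c$ and a polynomial-time map from \SC{} instances $I$ to data-graphs $G_I$ such that: \emph{(a)} if $I$ has a cover of size $k$, then $\opt(G_I)\le ck$; and \emph{(b)} a consistent superset of $G_I$ of cost $k$ yields, in polynomial time, a cover of size at most $ck$.
\end{definition}

We use two results on \SC. For some $\gamma>0$, it is NP-hard to approximate within $\gamma\log|I|$~\cite{RS}. Unless $\mathrm{FPT}=\mathrm W[1]$, there are no computable $f,g$ for which instances with a cover of size $k$ can be distinguished from instances with no cover of size at most $g(k)$ in time $f(k)|I|^{O(1)}$~\cite{KLM}.

\section{Approximating preferred repairs}\label{sec:main}

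We consider data complexity, so $R$ and $w$ are fixed. The dividing line is the existence of a \emph{loose} data-graph. This notion, given in Definition~\ref{def:loose}, does not involve $w$, and can be checked on a given data-graph in polynomial time.

\begin{theorem}\label{thm:main}
Let $R$ be a finite set of \GXn{} expressions, and let $w$ be a weight function that is positive on $\Sigma_e$.
\begin{enumerate}
\item[(a)] If no data-graph is loose for $R$, then a polynomial-time algorithm computes, for every $G$ that has a superset repair, one of cost $O(\opt(G))$.
\item[(b)] Otherwise $(R,w)$ is \SC-hard. In particular, approximating $\opt(G)$ within $\gamma'\log|G|$ is NP-hard for some $\gamma'>0$. Moreover, unless $\mathrm{FPT}=\mathrm W[1]$, there are no computable $f,g$ for which a repair of cost at most $g(\opt(G))$ can be found in time $f(\opt(G))|G|^{O(1)}$.
\end{enumerate}
\end{theorem}

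Until Section~\ref{sec:other}, $R$ and $w$ are as in the theorem, and $\Sub$ is the set of subexpressions of $R$.

\subsection{Hubs}

The \emph{constants} are the values mentioned in $R$ if $\Sigma_n$ is infinite, and all values otherwise. Each constant forms its own \emph{kind}, and all other values form the \emph{generic} kind. The kind of a node is that of its value. A kind is \emph{admissible} if it occurs in some consistent data-graph. A data-graph with a node of any other kind has no superset repair, so from now on all nodes have admissible kinds.

A set of nodes is \emph{complete} if all edges over it, including loops, are present. The \emph{hub} $H$ is a fixed complete data-graph. It has one node for each admissible constant and, if the generic kind is admissible, two nodes with distinct generic values. Hence, for every node $y$ and value $d\neq D(y)$, some hub node of the kind of $y$ has a value other than $d$.

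A data-graph is \emph{hubbed} if it contains a distinguished copy of $H$. A node $s$ of such a graph is \emph{saturated} if $H\cup\{s\}$ is complete, and a value is \emph{public} if a saturated node carries it. Saturating a node takes $O(1)$ edges.

A \emph{map} between data-graphs is a function on nodes that preserves kinds and labelled edges. It is \emph{sound} if it preserves every expression of $\Sub$. A map $f$ is \emph{faithful on} $y,z$ if $D(y)=D(z)\Leftrightarrow D(f(y))=D(f(z))$. Because of data comparisons, maps need not be sound, and we will rely on the following lemma.

\begin{lemma}\label{lem:sound}
Let $K$ and $K'$ be data-graphs, with $K'$ hubbed.
\begin{enumerate}
\item[(a)] If $s$ is saturated in $K'$, then every kind-preserving function from $K$ to $H\cup\{s\}$ is a sound map. Hence $s$ satisfies every node expression of $\Sub$ that holds at some node of its kind in some data-graph. In particular, $s$ is not a violator.
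\item[(b)] Let $\mathcal F$ be a set of maps $K\to K'$. Suppose that for all $f\in\mathcal F$ and all nodes $x,y,z$ with $f(x)$ not saturated, some $f'\in\mathcal F$ with $f'(x)=f(x)$ is faithful on $y,z$. Then all members of $\mathcal F$ are sound.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose that the hypothesis of (b) holds for all $x$, whether or not $f(x)$ is saturated. We argue by induction on expressions, for all $f\in\mathcal F$ at once. The only case that is not immediate is a comparison that holds at $x$ with witnesses $y,z$. The induction hypothesis for $f'$ shows that $f'(y),f'(z)$ witness it at $f(x)$.

For (a), apply this to the set of all kind-preserving functions into $H\cup\{s\}$. Given $f,x,y,z$, choose $f'$ so that the image of a node depends only on its value and $f'(x)=f(x)$. If $D(y)$ and $D(z)$ are distinct and generic, one of them differs from $D(x)$, and its image can be chosen so as to keep them distinct. Finally, (b) follows by the same induction, using (a) when $f(x)$ is saturated. \qed
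\end{proof}

In particular \emph{embeddings}, that is, injective maps that are faithful on all pairs, are sound. We next observe that new nodes are not needed once a hub is present. A related normal form for supersets appears in~\cite{Set}.

\begin{lemma}\label{lem:normal}
Let $G$ be hubbed. From a consistent $G'\supseteq G$ with $k$ new edges, one can compute in polynomial time a set $E$ of at most $4k$ edges over $G$ such that $G+E$ is consistent.
\end{lemma}

\begin{proof}
Choose a representative node for each value occurring in $G$. Let $\mathcal F$ consist of the functions that fix the nodes of $G$, send each new node whose value occurs in $G$ to its representative, and send each remaining node to a generic hub node that depends only on its value. The remaining nodes are indeed generic. Every node has at most two possible images, so the set $E$ of all images of new edges has size at most $4k$. A node with a non-saturated image has the same image under all of $\mathcal F$, and on every pair of nodes some member of $\mathcal F$ is faithful. By Lemma~\ref{lem:sound}(b), these maps $G'\to G+E$ are sound. \qed
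\end{proof}

\subsection{Loose Data-Graphs}

Our algorithm saturates violators. It wants to charge each saturation to an edge of an optimal repair, so it looks for a violator $v$ such that every way of fixing $v$ uses an edge at which the saturation of $v$ can be noticed. We now make this precise.

For hubbed $G$, let $G^\dagger$ be the relational structure that has the nodes and edges of $G$ and, for each node expression $\psi\in\Sub$, a unary predicate for the nodes satisfying $\psi$ in $G$. It has no data values. Let $G^\dagger[v]$ be $G^\dagger$ with the edges that saturate $v$ added and the predicates unchanged. On such structures we evaluate a path expression of $\Sub$ by reading each test $[\psi]$ as a predicate. Read in this way, path expressions are preserved by homomorphisms and definable in monadic second-order logic (MSO).

Let $B$ be a node or an edge over $G$, viewed as a tuple of one or two nodes. The \emph{sum} $M\oplus_B M'$ of two structures on the nodes of $G$ is their disjoint union with the two copies of $B\cup H$ identified. In a sum, $x$ denotes a node of the first summand, and $x^{(2)}$ its copy in the second.

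Let $W_G(B)$ consist of the values of the nodes of $B$, together with every value $d$ such that, for some $\alpha\in\Sub$ and some node $x$, the set
\[
\{\,y : \alpha(x,y^{(2)})\text{ holds in }G^\dagger\oplus_B G^\dagger\,\}
\]
is non-empty and contains only nodes of value $d$. These values must be shared when we glue copies of $G$ at $B$, since duplicating them could make an inequality test true.

\begin{definition}[Linked edges, loose data-graphs]\label{def:loose}
Let $G$ be hubbed. An edge $e$ over $G$ is \emph{linked} to a violator $v$ if one of the following holds:
\begin{enumerate}
\item[(L1)] $v$ is an endpoint of $e$;
\item[(L2)] $W_G(v)\cap W_G(e)$ contains a value that is not public;
\item[(L3)] for some $\alpha\in\Sub$ and nodes $x,y$ of the first summand, $\alpha(x,y)$ holds in $G^\dagger\oplus_e G^\dagger[v]$ but not in $G$.
\end{enumerate}
Let $E_v$ be the set of edges over $G$ that are not linked to $v$. The violator $v$ is \emph{anchored} if it is still a violator in $G+E_v$. We say that $G$ is \emph{loose} if it is inconsistent and has no anchored violator.
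\end{definition}

All these notions can be evaluated in polynomial time.

\begin{example}
Let $R=\{\langle\alpha\rangle\}$ with $\alpha=(\dn a\cap\dn b)^*\dn c$. In an inconsistent hubbed $G$, the violators are closed under $(\dn a\cap\dn b)$-steps. Choose $v$ in a terminal strongly connected component $Z$ of violators for these steps. Fixing $v$ requires a new edge $e$ that leaves some $u\in Z$. In $G^\dagger\oplus_e G^\dagger[v]$ there is an $\alpha$-path from $u$ through $v^{(2)}$ to the hub, so (L3) holds. Thus $v$ is anchored, and $R$ falls under Theorem~\ref{thm:main}(a).
\end{example}

\begin{example}
Let $R=\{\langle(\epsilon\cup\dn a)\dn b\rangle\}$, with a single data value. Let $G$ be the disjoint union of $H$ and a directed triangle of $a$-edges. Each node $v$ of the triangle is fixed by a $b$-loop $e$ at its successor. Conditions (L1) and (L2) fail. So does (L3), since the only node of the first summand with an $a$-edge to $v^{(2)}$ is the hub node. Thus $G$ is loose.
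\end{example}

\subsection{The Approximable Case}

Let $q$ bound the quantifier ranks of MSO definitions of the path expressions in $\Sub$. By the \emph{type} of a structure with distinguished nodes we mean its rank-$q$ MSO theory. We use the composition theorem for MSO (see~\cite{Mak}): the type of $M\oplus_B M'$ with some distinguished nodes is determined by the types of $M$ and $M'$, each expanded with the nodes of $B$, those of $H$, and its own distinguished nodes. Let $N$ bound the number of types with at most $|H|+3$ distinguished nodes, where $|H|$ is the number of hub nodes, and put $N'=2+N|\Sub|$.

\begin{lemma}\label{lem:W}
Let $G_0\subseteq G_1\subseteq\cdots$ be hubbed data-graphs on the same nodes, and let $B$ be a node or an edge over them. Then $|\bigcup_t W_{G_t}(B)|\le N'$.
\end{lemma}

\begin{proof}
If $\alpha$ and $x$ witness that $d\in W_{G_t}(B)$, tag $d$ with $\alpha$ and the type of $(G_t^\dagger,B,H,x)$. Suppose that $d'$ receives the same tag at a time $t'\ge t$, with witness $x'$. Take $y$ of value $d$ such that $\alpha(x,y^{(2)})$ holds in $G_t^\dagger\oplus_B G_t^\dagger$. Edges and predicates only grow, so it also holds in $G_t^\dagger\oplus_B G_{t'}^\dagger$. By composition, $\alpha(x',y^{(2)})$ holds in $G_{t'}^\dagger\oplus_B G_{t'}^\dagger$. Hence $d'=D(y)=d$, and each tag accounts for at most one value. \qed
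\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Assume that $G$ is inconsistent. Isolated new nodes do not affect the old ones, so $\opt(G)\ge1$. Let $G_0$ be the disjoint union of $G$ and $H$. While $G_t$ is inconsistent, choose an anchored violator $v_t$, which exists because $G_t$ is not loose. Obtain $G_{t+1}$ by saturating $v_t$ and, for each value in $W_{G_t}(v_t)$, one node carrying it. By Lemma~\ref{lem:W}, a round costs $O(1)$. No node is chosen twice, so the running time is polynomial.

By Lemma~\ref{lem:normal}, there is a set $E$ of at most $4\opt(G)$ edges such that $G_0+E$ is consistent. Then every $G_t+E$ is consistent. As $v_t$ is anchored, some $e\in E$ is linked to $v_t$ in $G_t$. We bound the number of rounds in which a fixed $e$ is linked to $v_t$.

Condition (L1) holds in at most two rounds. Each round with (L2) makes a new member of $\bigcup_t W_{G_t}(e)$ public, so there are at most $N'$ of them. Suppose that (L3) holds in round $t$, as witnessed by $\alpha(x,y)$, and let $t'>t$. Since $G_{t'}^\dagger$ contains $G_t^\dagger[v_t]$, the fact $\alpha(x,y)$ holds in $G_t^\dagger\oplus_e G_{t'}^\dagger$. It fails in $G_t^\dagger\oplus_e G_t^\dagger$, which folds homomorphically onto $G_t^\dagger$. So $(G_t^\dagger,e,H)$ and $(G_{t'}^\dagger,e,H)$ have different types, and (L3) holds in at most $N$ rounds.

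There are thus at most $4(2+N'+N)\opt(G)$ rounds, and the total cost, including the hub, is $O(\opt(G))$. \qed
\end{proof}

\subsection{Iterating a Gadget}

We now show that, unless the problem is \SC-hard, insertions that work from a short distance can be moved arbitrarily far away.

The \emph{items} of a data-graph are its nodes and its values. A \emph{gadget} is a hubbed data-graph $A$ with three disjoint sets of items: the \emph{global} items, $X$ and $Y$. The global items are the hub nodes and some public values, which include the values of the hub. We require that the value of a node in $X$ be global or in $X$, and likewise for $Y$.

Let $\Gamma$ be a bipartite graph with sides $P$ and $Q$. The data-graph $A(\Gamma)$ is the union of one copy $A_{pq}$ of $A$ for each edge $pq$, where $p\in P$ and $q\in Q$. In $A_{pq}$, an item $a$ becomes
\[
a\ \text{ if it is global},\quad (a,p)\ \text{ if }a\in X,\quad (a,q)\ \text{ if }a\in Y,\quad (a,pq)\ \text{ otherwise}.
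\]
Non-global values are generic, and their copies are represented by distinct fresh generic values. For a set $S$ of edges of $\Gamma$, we obtain $A(\Gamma,S)$ from $A(\Gamma)$ by making the set of all nodes of the copies indexed by $S$ complete.

The \emph{double} $2\Gamma$ replaces each vertex by two \emph{twins}, and each edge by four edges. We write $2S$ for the edges that replace those of $S$.

\begin{lemma}\label{lem:fold}
Every side-preserving homomorphism $g\colon\Gamma\to2\Gamma'$ with $g(S)\subseteq2S'$ induces a sound map $A(\Gamma,S)\to A(2\Gamma',2S')$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sound}(b) to the maps induced by all such $g$. They preserve equality of values. Suppose that $g$ identifies the distinct values of $y$ and $z$. These are copies of one value of $A$, and their indices contain distinct vertices $a,a'$ of the same side with $g(a)=g(a')$. The node $x$ lies in a copy whose edge misses one of these vertices, say $a$. Redirecting $a$ to the twin of $g(a)$ gives another such homomorphism. It separates the two values and keeps the image of $x$. \qed
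\end{proof}

Let $\Lambda_n$ be the double of the path $0,1,\dots,n$, with the even \emph{levels} in $Q$ and the odd ones in $P$. A non-global item of $A(\Lambda_n)$ has \emph{height} $t$ if it is indexed by a vertex of level $t$, and height $t+\frac12$ if it is indexed by an edge between levels $t$ and $t+1$. If two non-hub nodes are adjacent, or have the same non-global value, their heights differ by at most~$1$.

Take two copies of $A$ that share exactly $X$ and the global items, and make complete the set formed by the hub and the $Y$-nodes of the second copy. We call the gadget \emph{fixable} if no node of the first copy is a violator in the resulting data-graph.

\begin{lemma}\label{lem:push}
Suppose that $(R,w)$ is not \SC-hard. For every fixable gadget $A$ and every $n\ge3$, saturating all nodes of height at least $n-3$ makes $A(\Lambda_n)$ consistent.
\end{lemma}

\begin{proof}
Let $A_n=A(\Lambda_n,S_n)$, where $S_n$ consists of the edges between levels $n-1$ and $n$. Call $n$ \emph{good} if the copies between levels $0$ and $1$ contain no violator of $A_n$. The number $3$ is good, because the data-graph that defines fixability embeds into $A_3$ along any path through levels $0,1,2$. We will use the following observation.
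\begin{itemize}
\item[$(*)$] Let $n$ be good, and let $ab$ be an edge of a bipartite graph $\Gamma$, with $a$ on the side of level $n-1$. If $p\in P$ is at distance at most $n-2$ from $a$, then the copies at the twins of $p$ contain no violator of $A(2\Gamma,2\{ab\})$.
\end{itemize}
Indeed, for each neighbour $q$ of $p$ there is, by parity, a walk $q,p,\dots,a,b$ of length exactly $n$. It gives a homomorphism $\Lambda_n\to2\Gamma$ to which Lemma~\ref{lem:fold} applies.

\smallskip
\emph{Every $n\ge3$ is good.} Otherwise some $n\ge3$ is good while $n+1$ is not, and we reduce from \SC. Let $I$ be an instance in which no set is empty and every element lies in some set. The graph $\Gamma$ has a path $u_0,\dots,u_{n-2}$ for each element $u$, with $u_0\in Q$. It also has a vertex for each set, adjacent to $u_{n-2}$ for every element $u$ of that set. Put $G_I=A(2\Gamma)$. We check the two conditions of Definition~\ref{def:hard}.

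$\Longrightarrow$) Given a cover, choose one edge of $\Gamma$ at each of its sets, and make the nodes of the four corresponding copies complete. This costs $O(1)$ per set. Every $u_j\in P$ has $j\ge1$, so it is within distance $n-2$ of a chosen set. The set vertices lie in $P$ only if $n$ is even, and then they are within distance $2\le n-2$ of a chosen set. By $(*)$ and monotonicity, the result is consistent.

$\Longleftarrow$) Given a consistent superset of cost $k$, take the at most $4k$ edges of Lemma~\ref{lem:normal}, and choose a copy containing each of their endpoints. This gives a set $S$ of at most $8k$ edges of $2\Gamma$ such that $A(2\Gamma,S)$ is consistent. Each edge of $S$ is either incident to a twin of a set vertex, or lies on the doubled path of an element. In the first case select that set, and in the second select any set containing that element.

Suppose that an element $u$ is not covered. Then both endpoints of every edge in $S$ are twins of vertices at distance at least $n$ from $u_0$ in $\Gamma$. Send the vertices at distance $t\le n$ from $u_0$ to level $t$, and all others to level $n$ or $n+1$ according to their side. Doubling gives a homomorphism $2\Gamma\to\Lambda_{n+1}$ that sends $S$ into $S_{n+1}$ and is onto the edges between levels $0$ and $1$. By Lemma~\ref{lem:fold}, $n+1$ is good, a contradiction. So the at most $8k$ selected sets form a cover.

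Hence $(R,w)$ is \SC-hard, contrary to the hypothesis. This shows that every $n\ge3$ is good. By $(*)$ applied to the path $0,\dots,n$, the data-graph $A_n$ is consistent.

\smallskip
\emph{From $A_n$ to saturation.} Let $A'$ be $A(\Lambda_n)$ with all nodes of height at least $n-3$ saturated. Call a non-hub node \emph{movable} if its height is at least $n-2$, and \emph{last} if it is at least $n-1$. Let $\mathcal F$ be the set of maps $A_n\to A'$ that fix the non-movable nodes and send the movable ones to saturated nodes. A node with a non-saturated image is fixed by all of $\mathcal F$. To apply Lemma~\ref{lem:sound}(b), it thus suffices to find a member of $\mathcal F$ that is faithful on given nodes $y,z$.

Every edge of $A_n$ outside $A(\Lambda_n)$ has a last endpoint, and every neighbour in $A_n$ of a movable node is saturated in $A'$. So $\mathcal F$ contains every kind-preserving function that fixes the non-movable nodes, sends the last nodes to the hub, and sends each other movable node to itself or to the hub. If neither $y$ nor $z$ is last, fix both. If both are movable, send them to suitable hub nodes.

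Otherwise, say, $y$ is last and $z$ is not movable. If $D(y)\ne D(z)$, send $y$ to a hub node with a value other than $D(z)$. If $D(y)=D(z)$, this value is global, because $z$ is a hub node or has height below $n-2$. Then send $y$ to a saturated node carrying this value, and all other movable nodes to the hub. This is a map, as all neighbours of $y$ are movable or in the hub.

The members of $\mathcal F$ are therefore sound. So no non-movable node is a violator of $A'$, and the movable ones are saturated. \qed
\end{proof}

\subsection{The Hard Case}

Let $G$ be loose. Each violator $v$ of $G$ is then fixed by the edges in $E_v$. We glue many copies of $G$ and use Lemma~\ref{lem:push} to move these edges away, one at a time and each in its own direction. We then show that, since the edges are not linked to their violators, they have no effect once they are far enough.

The global items will be the hub nodes and the public values of $G$. For a node or edge $B$, let $T(B)$ be the set of non-global items among the nodes of $B$ and the values in $W_G(B)$. Let $I_0$ be the set of violators, and let $I_1=\{(v,e):v\in I_0,\ e\in E_v\}$. We call the members of $I_0\sqcup I_1$ \emph{coordinates}, and put
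\[
(X_v,Y_v)=(T(v),\emptyset),\qquad (X_{(v,e)},Y_{(v,e)})=(T(v),T(e)).
\]
Since (L1) and (L2) fail for $e\in E_v$, each pair $(X_i,Y_i)$ makes $G$ a gadget.

Fix $n\ge3$, and let $J\subseteq I_1$. For $v\in I_0$, let $\Gamma_v$ consist of two edges, named $0$ and $1$, with a common endpoint in $P$. Let $\Gamma_i=\Lambda_n$ for $i\in J$, and let $\Gamma_i$ be a single edge for $i\in I_1\setminus J$.

The data-graph $K^0_J$ is the union of one copy $G_\eta$ of $G$ for each tuple $\eta=(\eta_i)_i$, where $\eta_i$ is an edge of $\Gamma_i$. Global items are common to all copies. The copy in $G_\eta$ of a non-global item $a$ is $a$ together with a tuple of indices. Its $i$-th index is the $P$-endpoint of $\eta_i$ if $a\in X_i$, the $Q$-endpoint if $a\in Y_i$, and $\eta_i$ itself otherwise. Thus each non-hub node has a height in each coordinate of $J$. We obtain $K_J$ from $K_J^0$ by
\begin{enumerate}
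\item adding, for each $(v,e)\in I_1\setminus J$, the edge $e$ to every copy $G_\eta$ with $\eta_v=1$; and
\item saturating every node of height at least $n-3$ in some coordinate of $J$.
\end{enumerate}

\begin{lemma}\label{lem:product}
If $(R,w)$ is not \SC-hard, then every $K_J$ is consistent.
\end{lemma}

\begin{proof}
In $K_\emptyset$, each copy of a violator $v$ lies in some $G_\eta$ with $\eta_v=1$, because $v\in X_v$. This copy of $G$ has received all of $E_v$, and $v$ is not anchored. So $K_\emptyset$ is consistent.

Suppose that $K_J$ is consistent, and let $i=(v,e)\in I_1\setminus J$. Define $A$ like $K_J$, but without the edges added on account of $(v,e)$. Make $A$ a gadget by letting $X$ and $Y$ consist of all copies of the items of $T(v)$ and $T(e)$, respectively. Saturating the nodes of height at least $n-3$ in $A(\Lambda_n)$ gives exactly $K_{J\cup\{i\}}$. By Lemma~\ref{lem:push}, it suffices to show that $A$ is fixable.

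For $b\in\{0,1\}$, let $A^b$ be the union of the copies $G_\eta$ with $\eta_v=b$, including the edges added to them in $A$. Then $A=A^0\cup A^1$, and the two halves share exactly $X$ and the global items. Changing $\eta_v$ from $0$ to $1$ defines an embedding $\sigma\colon A^0\to A^1$. It fixes the shared items and is onto the nodes of $A^1$.

Consider the two copies of $A$ in the definition of fixability. We embed $K_J$ into their union in two ways. In both, $A^1$ goes to its counterpart in the second copy, where the omitted copies of $e$ are present because their endpoints lie in $Y\cup H$. The half $A^0$ goes to the first copy, either identically or by $\sigma$. Together, the two images contain all nodes of the first copy. Since $K_J$ is consistent and embeddings are sound, $A$ is fixable. \qed
\end{proof}

From now on let $K=K_{I_1}$ and $K^0=K^0_{I_1}$, and let $\pi\colon K^0\to G$ send each node to the node that it copies. Each $G_\eta$ is an embedded copy of $G$, so whatever holds in $G$ holds in $K^0$ at the corresponding nodes of $G_\eta$. The definition of $W_G$ gives the converse.

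\begin{lemma}\label{lem:proj}
The map $\pi$ is sound.
\end{lemma}

\begin{proof}
We use induction on expressions. The only case that is not immediate is a test $\langle\alpha\neq\beta\rangle$ that holds at $x$ with witnesses $y,z$ whose values are distinct copies of one non-global value $d$. Let $x$ lie in $G_\eta$. By symmetry, we may assume that $D(y)$ is not the copy of $d$ in $G_\eta$. Let $y$ lie in $G_{\eta'}$. The two copies of $d$ have different indices in some coordinate $i$, so one of the following holds.
\begin{itemize}
\item The edges $\eta_i,\eta'_i$ have different $P$-endpoints, and $d\notin Y_i$. Then $i=(v,e)$, and we put $B=e$.
\item They have different $Q$-endpoints, and $d\notin X_i$. Then $i=v$ or $i=(v,e)$, and we put $B=v$.
\end{itemize}
In both cases $d\notin W_G(B)$. Let $a$ be the endpoint of $\eta_i'$ just mentioned. Send the copies of $G$ whose $i$-th edge contains $a$ to the second summand of $G^\dagger\oplus_B G^\dagger$, and all other copies to the first. This is well defined, because a node that lies in copies of both groups projects into $B\cup H$. It preserves edges and, by the induction hypothesis, the tests in $\alpha$.

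So $\alpha(\pi x,(\pi y)^{(2)})$ holds in the sum. As $d\notin W_G(B)$, also $\alpha(\pi x,u^{(2)})$ holds there for some $u$ with $D(u)\neq d$. Folding the sum gives $\alpha(\pi x,u)$ in $G$. By induction $\beta(\pi x,\pi z)$ holds in $G$, so $u$ and $\pi z$ witness the test at $\pi x$. \qed
\end{proof}

The \emph{distance} between two non-hub nodes of $K$ is the largest difference between their heights in a coordinate of $I_1$. Nodes with the same non-global value are at distance at most $1$. The failure of (L3) lets us replace a distant endpoint of a path by a saturated node.

\begin{lemma}\label{lem:long}
Let $\alpha\in\Sub$, let $x,y$ be non-hub nodes at distance at least $4$, and let $s$ be a saturated node of $G$ of the kind of $y$. If $\alpha(x,y)$ holds in $K^0$, then $\alpha(\pi x,s)$ holds in $G$. If $\alpha(y,x)$ holds in $K^0$, then $\alpha(s,\pi x)$ holds in $G$.
\end{lemma}

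\begin{proof}
Choose a coordinate $(v,e)$ in which the heights of $x$ and $y$ differ by at least $4$, and measure heights in it. Assume that $y$ is higher; the other case is the mirror image. Let $t$ be the least even integer that is not below the height of $x$. Then $y$ has height above $t+2$. The nodes of height $t$ are copies of endpoints of $e$, and those of height $t+1$ are copies of $v$.

Define a function from $K^0$ to $G^\dagger\oplus_e G^\dagger[v]$ that fixes the hub, as follows. Project the nodes of height at most $t$ to the first summand, and those of height between $t$ and $t+1$ to the second. Send $y$ to $s$ in the first summand, and every other node of height above $t+1$ to a hub node of its kind.

Edges are preserved, because $v^{(2)}$ and $s$ are saturated and all neighbours of $y$ other than $y$ go to the hub. Tests are preserved by Lemmas~\ref{lem:proj} and~\ref{lem:sound}(a). So $\alpha(\pi x,s)$, respectively $\alpha(s,\pi x)$, holds in the sum. It then holds in $G$, since (L3) fails for $v$ and $e$. \qed
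\end{proof}

The \emph{depth} of a non-hub node is $n$ minus its largest height, and hub nodes have infinite depth. The depths of two non-hub nodes differ by at most their distance. Every edge of $K$ outside $K^0$ has an endpoint of depth at most $3$. We show that these edges are not noticed at large depth.

\begin{lemma}\label{lem:local}
For each expression of $\Sub$ there is a number $r$, independent of $n$, with the following properties.
\begin{enumerate}
\item[(i)] If it is a node expression that holds in $K$ at a node of depth at least $r$, then it holds there in $K^0$.
\item[(ii)] If it is a path expression that holds in $K$ between two nodes of depth at least $r$, then it holds between them in $K^0$.
\item[(iii)] Suppose that it is a path expression $\alpha$. Let $x,y$ be non-hub nodes at distance at least $r$, with $x$ of depth at least $r$, and let $s$ be a saturated node of $G$ of the kind of $y$. Then $\alpha(x,y)$ in $K$ implies $\alpha(\pi x,s)$ in $G$, and $\alpha(y,x)$ in $K$ implies $\alpha(s,\pi x)$ in $G$.
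\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the expression. The properties persist when $r$ grows. For $c^=$, $c^{\neq}$, $\epsilon$, $\dn a$ and $\up a$, take $r=4$; property (iii) is then vacuous. For a compound expression, let $r\ge4$ work for its immediate subexpressions. The same $r$ works for $\vee$, $\wedge$, $\cup$, $\cap$ and $[\psi]$. We show that $4r$ works in the remaining cases.

\smallskip
\emph{Composition and star.} Here $\alpha(x,y)$ is witnessed by a sequence $x=z_0,\dots,z_k=y$ whose steps satisfy immediate subexpressions of $\alpha$. For $0<j<k$, the first $j$ steps witness an expression $\alpha'\in\Sub$. It is the first factor if $\alpha$ is a composition, and $\alpha$ itself if it is a star.

We first prove (iii) with $3r$ in place of $r$. By symmetry, it suffices to treat $\alpha(x,y)$. Let $f\colon K\to H\cup\{s\}$ preserve kinds, fix the hub and send $y$ to $s$. By Lemma~\ref{lem:sound}(a), it is a sound map to $G$. Let $j$ be the least index such that $z_j$ is a hub node or is at distance at least $r$ from $x$. The earlier nodes have depth above $2r$, so by (ii) the steps between them hold in $K^0$, and they project to $G$. There are three cases.
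\begin{itemize}
\item The node $z_j$ is in the hub. By (ii), step $j$ holds in $K^0$, and it projects to a step from $\pi z_{j-1}$ to $z_j=f(z_j)$.
\item It is at distance at least $2r$ from $x$, hence at least $r$ from $z_{j-1}$. By (iii), the expression of step $j$ holds from $\pi z_{j-1}$ to $f(z_j)$ in $G$.
\item Its distance from $x$ lies in $[r,2r)$. Then $j<k$ and $z_j$ has depth above $r$, so $\alpha'(x,z_j)$ holds in $K^0$ by (ii). Lemma~\ref{lem:long} gives $\alpha'(\pi x,f(z_j))$ in $G$.
\end{itemize}
In each case, appending the $f$-images of the remaining steps gives $\alpha(\pi x,s)$ in $G$.

For (ii), let $x$ and $y$ have depth at least $4r$. If all $z_j$ have depth at least $r$, apply (ii) to each step. Otherwise some $z_j$, with $0<j<k$, has depth below $r$. Let $h$ be a hub node of its kind. Then $\alpha'(\pi x,h)$ holds in $G$. This follows from Lemma~\ref{lem:sound}(a) if $x$ is a hub node, and otherwise from (iii) for $\alpha'$, since $x$ and $z_j$ are at distance above $3r$. Hence $\alpha'(x,h)$ holds in $K^0$. In the same way, the steps from $z_j$ to $y$ can be replaced by steps from $h$ to $y$ in $K^0$.

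\smallskip
\emph{Comparisons.} The case of $\langle\alpha\rangle$ is the same as that of $\langle\alpha=\alpha\rangle$. Let a comparison hold in $K$ at a node $x$ of depth at least $4r$, with witnesses $y,z$. By Lemma~\ref{lem:sound}(a), we may assume that $x$ is not a hub node. Let $G_\eta$ contain $x$. Call a witness \emph{near} if it is a hub node or is at distance below $r$ from $x$, and \emph{far} otherwise. By (ii), a near witness is still reached in $K^0$. By (iii), a far one can be replaced in $K^0$ by the copy in $G_\eta$ of any saturated node of $G$ of its kind.

If both witnesses are near, we are done. If both are far, replace them by hub nodes with equal or distinct values, as required. Otherwise, say, $y$ is near and $z$ is far. If $D(y)\ne D(z)$, replace $z$ by a hub node with a value other than $D(y)$. If they have the same global value, replace $z$ by a saturated node carrying it. If they have the same non-global value, then they are at distance at most $1$. So $z$ has depth at least $r$, and (ii) applies to it as well. \qed
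\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $G$ be loose, and suppose that $(R,w)$ is not \SC-hard. Let $r\ge4$ satisfy Lemma~\ref{lem:local} for all expressions of $R$, and put $n=r+1$. Choose a violator $v$ of $G$, and a tuple $\eta$ whose edges in the coordinates of $I_1$ lie between levels $0$ and $1$. The copy $x$ of $v$ in $G_\eta$ has depth at least $r$.

By Lemma~\ref{lem:product}, $x$ satisfies $R$ in $K$. By Lemma~\ref{lem:local}, it satisfies $R$ in $K^0$. By Lemma~\ref{lem:proj}, $v$ satisfies $R$ in $G$, a contradiction. So $(R,w)$ is \SC-hard, and the two lower bounds follow from the results of~\cite{RS,KLM} stated in Section~\ref{sec:def}. \qed
\end{proof}

\subsection{Other Repairs and Other Constraints}\label{sec:other}

Preferred repairs based on symmetric difference were also proposed as a direction in~\cite{Pref}. In that setting any consistent $G'$ is allowed, and its cost is the total weight of the nodes and edges inserted or deleted. Nodes that are kept retain their values.

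\begin{corollary}
If $w$ is positive on $\Sigma_e\sqcup\Sigma_n$, then Theorem~\ref{thm:main} holds, with the same criterion, for the problem of finding a consistent data-graph of minimum symmetric-difference cost.
\end{corollary}

\begin{proof}
Nodes of inadmissible kinds must be deleted together with their edges, so we may remove them first. A consistent superset has the same cost in both senses. Conversely, let $G'$ be consistent with symmetric-difference cost $k\ge1$. Take $G\cup G'$, add a hub, and saturate the at most $k$ deleted nodes. By monotonicity and Lemma~\ref{lem:sound}(a), this is a consistent superset of $G$, and its cost is $O(k)$. \qed
\end{proof}

The restriction to node expressions cannot be dropped. The reason is that a path constraint can force a tournament, where domination is solvable in quasi-polynomial time~\cite{MV}. The lower bound below adapts a construction of Downey and Fellows~\cite{DF}.

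\begin{proposition}\label{prop:path}
Let $R=\{\epsilon\cup\dn a\cup\up a,\ \langle(\epsilon\cup\up a)\dn b\rangle\}$, with a single data value and unit weights. A consistent superset of cost at most $2\opt(G)$ can be computed in time $|G|^{O(\log|G|)}$. However, no polynomial-time algorithm has a constant ratio unless $\mathrm{FPT}=\mathrm W[1]$.
\end{proposition}

\begin{proof}
Call a set of nodes \emph{dominating} if every violator belongs to it or receives an $a$-edge from it. Adding $b$-loops at a dominating set removes all violators. Conversely, a consistent superset of cost $k$ gives a dominating set of size at most $k$: take the nodes of $G$ that are sources of new $b$-edges or targets of new $a$-edges.

For the algorithm, add an $a$-edge between any two distinct nodes that have none. This costs at most $\opt(G)$. The result contains a spanning tournament, so it has a dominating set of size $O(\log|G|)$, and a smallest one can be found by exhaustive search. Its size is at most $\opt(G)$, and we add $b$-loops at its nodes.

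Suppose that a polynomial-time algorithm has ratio $c\in\mathbb N$. Consider a \SC{} instance with universe $U$ and a number $k$, and put $k'=c(k+1)$. There is a tournament $T$ that cannot be dominated by $k'$ vertices~\cite{Er}, and it can be found in time depending only on $k$. Build a tournament of $a$-edges whose nodes are $U\times T$, the sets, and one further node $z$:
\begin{itemize}
\item $(u,t)\to(u',t')$ whenever $t\to t'$ in $T$;
\item a set $S$ has an edge to $(u,t)$ if $u\in S$, and an edge from it otherwise;
\item $z$ has edges to all sets and from all of $U\times T$.
\end{itemize}
The remaining pairs are oriented arbitrarily. A cover of size $k$, together with $z$, is dominating, and in that case the algorithm returns a superset of cost at most $k'$. Conversely, such a superset gives a dominating set of size at most $k'$. The second components of its members in $U\times T$ fail to dominate some $t\in T$. Then $U\times\{t\}$ is dominated by sets alone, and these form a cover. We can thus distinguish optimum at most $k$ from optimum above $k'$ in fixed-parameter time, so $\mathrm{FPT}=\mathrm W[1]$ by~\cite{KLM}. \qed
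\end{proof}

\begin{remark}
If $\mathrm{FPT}\neq\mathrm W[1]$ and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$, the problem of Proposition~\ref{prop:path} is neither approximable within a constant factor in polynomial time nor \SC-hard. Theorem~\ref{thm:main} shows that positive node constraints never behave in this way.
\end{remark}

\section{Conclusions}\label{sec:concl}

We studied weight-preferred superset repairs under arbitrary fixed finite sets of \GXn{} constraints, with positive weights on edge labels. Either one greedy algorithm achieves a constant ratio, or there is a loose data-graph and the problem is \SC-hard.

Several questions remain. A given data-graph can be tested for looseness in polynomial time, but we have not shown that the existence of a loose data-graph is decidable from $R$. Our approximation ratio is obtained by counting MSO types and is very large. We have not determined which of the approximable cases can be solved exactly, nor the best ratio in each hard case. Finally, the corresponding classifications for path constraints and for the multiset preferences of~\cite{Pref} are not addressed here.

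\begin{thebibliography}{99}

\bibitem{Set} S.~Abriola, S.~Cifuentes, M.~V. Mart\'inez, N.~Pardal, and E.~Pin. On the complexity of finding set repairs for data-graphs. \emph{J. Artif. Intell. Res.}, 76, 2023. arXiv:2206.07504.

\bibitem{Pref} S.~Abriola, S.~Cifuentes, N.~Pardal, and E.~Pin. Data-graph repairs: the preferred approach. arXiv:2304.00931, 2023.

\bibitem{AC} A.~Amarilli and \.I.~\.I. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. \emph{Log. Methods Comput. Sci.}, 18(1), 2022.

\bibitem{ABC} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.

\bibitem{BF} P.~Barcel\'o and G.~Fontaine. On the data complexity of consistent query answering over graph databases. \emph{J. Comput. Syst. Sci.}, 88, 2017.

\bibitem{CT} J.~Comer and V.~Tannen. The complexity of finding missing answer repairs. arXiv:2601.06764, 2026.

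\bibitem{DF} R.~G. Downey and M.~R. Fellows. Parameterized computational feasibility. In \emph{Feasible Mathematics II}. Birkh\"auser, 1995.

\bibitem{Er} P.~Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette}, 47, 1963.

\bibitem{KLM} Karthik~C.~S., B.~Laekhanukit, and P.~Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM}, 66(5), 2019.

\bibitem{KL} B.~Kimelfeld and E.~Livshits. Optimal repairs for unary functional dependencies: resolving the case of updates. arXiv:2608.15328, 2026.

\bibitem{LMV} L.~Libkin, W.~Martens, and D.~Vrgo\v{c}. Querying graphs with data. \emph{J. ACM}, 63(2), 2016.

\bibitem{LKR} E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Trans. Database Syst.}, 45(1), 2020.

\bibitem{Mak} J.~A. Makowsky. Algorithmic uses of the Feferman--Vaught theorem. \emph{Ann. Pure Appl. Logic}, 126, 2004.

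\bibitem{MV} N.~Megiddo and U.~Vishkin. On finding a minimum dominating set in a tournament. \emph{Theor. Comput. Sci.}, 61, 1988.

\bibitem{Sub} N.~Pardal, S.~Cifuentes, E.~Pin, M.~V. Mart\'inez, and S.~Abriola. Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265, 2024.

\bibitem{RS} R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.

\end{thebibliography}
\end{document}
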